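# The optimal convergence factor for the linear response eigenvalue problem with alternating products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the eigenvector of the smallest positive eigenvalue λ of a linear response eigenvalue problem can be computed from alternating products with M and K. We assume that δI ≤ K, M ≤ I, that the other positive eigenvalues are at least μ, where 0 < δ < λ < μ < 1, and that a starting vector of fixed quality is given. In exact arithmetic and unrestricted dimension, the optimal worst-case convergence factor is obtained from a quadratic equation. The lower bound holds for randomized algorithms. The weighted harmonic Golub-Kahan-Lanczos algorithm attains it if and only if μ² ≥ δ. For μ² < δ, we attain it with a new algorithm built on two coupled three-term recurrences. Allowing the products in any order gains nothing in the first case, and at most a factor √(1+λ/μ) < √2 in asymptotic cost in the second.

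**Key words.** linear response eigenvalue problem, weighted Golub-Kahan-Lanczos algorithm, lower bound, optimal convergence factor

**AMS subject classifications.** 65F15, 65F50, 68Q25

## 1. Introduction

Our subject is the linear response eigenvalue problem (LREP)

$$
\mathbf Hz:=\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\lambda\begin{bmatrix}x\\ y\end{bmatrix},\tag{1.1}
$$

with real symmetric positive definite matrices $K,M$ of order $n$. Its eigenvalues are $\pm\lambda_j$, where $\lambda_1\ge\dots\ge\lambda_n>0$. The smallest positive ones model the lowest excitation energies of a many-particle system [1].

Zhong and Xu [16] introduced the weighted Golub-Kahan-Lanczos algorithm (WGKL) for (1.1). Zhong and Chen [15] developed a harmonic version (WHGKL), with thick restarting, for the eigenvalues near zero. These algorithms multiply by $M$ and $K$ in turn. Their error bounds, like those of Teng and Li [14], contain a Chebyshev polynomial associated with the spectrum of $MK$. We ask how far that factor can be improved by any algorithm that makes the same number of products, applied to vectors of its own choice.

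For a single matrix, such questions are well studied. Li [8] analyzed the sharpness of the Lanczos bounds. Lower bounds for general algorithms go back to Nemirovsky and Yudin [9], and randomized algorithms are treated in [4, 6, 12, 13]. Taking $M$ to be a multiple of the identity transfers these bounds to (1.1), but it ignores the interaction of the two matrices.

On the other side, the methods of Bai and Li [2] and of Bai, Li, and Lin [3] minimize the Thouless functional and are not confined to Krylov spaces of $MK$. The case $K=M$ already shows that leaving these spaces can pay. To our knowledge, however, neither the optimal factor nor the range in which WHGKL attains it was known.

We determine both for the class of problems described in the abstract. The optimal factor per alternating product is

$$
\rho=u-\sqrt{u^2-1},\qquad\text{where}\quad \alpha^2+2\lambda\alpha\beta u+\beta^2u^2=1-\lambda^2,\quad u>1,\tag{1.2}
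$$

and $\beta>\alpha\ge0$ are defined by

$$
(\beta\pm\alpha)^2=(1\mp\mu)(1\pm\Delta/\mu),\qquad \Delta=\max\{\delta,\mu^2\}.\tag{1.3}
$$

The lower bound comes from a chain of vectors that belong alternately to $M$ and $K$. It is a two-matrix relative of the classical tridiagonal example [10], and its matrices do not commute when $\mu^2<\delta$. The matching algorithm couples two recurrences of the kind used in Chebyshev semi-iteration [7].

Section 2 fixes the model and collects some preliminaries. Section 3 proves the lower bounds, and Section 4 presents the algorithm. Corollary 4.5 combines the results. Section 5 evaluates the factors on an example, and Section 6 concludes.

We write $\|\cdot\|$ for the 2-norm and $A\le B$ if $B-A$ is positive semidefinite. The acute angle between two vectors is $\theta(\cdot,\cdot)$, or $\theta_A(\cdot,\cdot)$ in the inner product $x^TAy$. The Chebyshev polynomial of the first kind of degree $k$ is $C_k$. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\delta,\lambda,\mu$. Arithmetic is exact.

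## 2. Preliminaries

Fix $0<\delta<\lambda<\mu<1$. Let $\xi$ denote the $y$-part of an eigenvector for $\lambda_n$, so that $MK\xi=\lambda_n^2\xi$. Let $\mathcal P$ be the set of triples $(K,M,x_1)$, of any order $n\ge 2$, with

$$
\delta I\le K,M\le I,\qquad \lambda_n=\lambda,\qquad \lambda_{n-1}\ge\mu,\qquad \theta_K(Mx_1,\xi)\le\pi/4 .\tag{2.1}
$$

The upper bound $I$ is a normalization. The first condition forces $\lambda_n\ge\delta$, so the assumption $\lambda>\delta$ excludes only a boundary case. The last angle is the one used in [15]. On $\mathcal P$, the quantities $\sin\theta$ and $\sin\theta_K$ differ by a factor of at most $\delta^{-1/2}$.

An *algorithm* receives $x_1$, makes $N$ products of $M$ or $K$ with vectors, and returns a vector $\hat y\neq0$. All its choices may be adaptive and random, and we assume only that they are measurable. It is *alternating* if it uses the matrices in the order $M,K,M,K,\dots$. Its *error* is

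$$
\sup_{\mathcal P}\ \mathbb E\,\sin\theta_K(\hat y,\xi).
$$

Equation (1.3) is equivalent to

$$
\alpha^2+\beta^2=1-\Delta,\qquad \alpha^2+\beta^2+2\mu\alpha\beta=1-\mu^2,\tag{2.2}
$$

so the quadratic equation in (1.2) can be written as

$$
\beta^2(u^2-1)+2\lambda\alpha\beta(u-1)=(\mu-\lambda)(\Delta+\lambda\mu)/\mu .\tag{2.3}
$$

In particular, it has exactly one root $u>1$. We define two more factors $\rho_0$ and $\rho_*$ as in (1.2), from

$$
u_0=\Big(\frac{1-\lambda^2}{1-\mu^2}\Big)^{1/2},\qquad u_*=\Big(\frac{1-\Delta\lambda^2/\mu^2}{1-\Delta}\Big)^{1/2}.
$$

**Lemma 2.1.** *If $\mu^2\ge\delta$, then $\rho_*=\rho=\rho_0$. If $\mu^2<\delta$, then $\rho<\rho_0$. In both cases, $\ln(1/\rho_*)\le\sqrt{1+\lambda/\mu}\,\ln(1/\rho)$.*

*Proof.* In the first case $\Delta=\mu^2$ and $\alpha=0$, so $u_*=u=u_0$. In the second case $\alpha>0$, and (2.2) gives
$$
(1-\mu^2)u^2>\alpha^2+2\lambda\alpha\beta u+\beta^2u^2=1-\lambda^2,
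$$
that is, $u>u_0$. Next, we have $2(u-1)\le u^2-1$ and
$$
\beta^2+\lambda\alpha\beta\le(1-\Delta)(1+\lambda/2)\le(1-\Delta)(\Delta+\lambda\mu)/\Delta .
$$
Hence (2.3) yields
$$
u^2-1\ge\frac{\Delta(\mu-\lambda)}{\mu(1-\Delta)}=\frac{u_*^2-1}{1+\lambda/\mu}.
$$
The last claim follows because $\ln(1/\rho)=\operatorname{arsinh}\sqrt{u^2-1}$ and arsinh is concave on $[0,\infty)$. □

After $k$ steps, which cost $2k+1$ alternating products, WGKL has produced a $K$-orthonormal basis $Y_k$ of the Krylov space $\mathcal K_k(MK,Mx_1)$. WHGKL approximates $(\lambda,\xi)$ by $(\sigma,y)$. Here $\sigma^2$ is the smallest Ritz value of $MK$ on this space in the $K$-inner product, and $y$ is its $K$-normalized Ritz vector [15, (3.12)].

The next lemma is classical in substance. It shows that the worst-case factor of WHGKL is $\rho_0$, and that no other extraction from the same space improves it.

**Lemma 2.2** (cf. [8, 11, 15]). *On $\mathcal P$, the WHGKL approximation satisfies*
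$$
(\mu^2-\lambda^2)\sin^2\theta_K(y,\xi)\le\sigma^2-\lambda^2\le4\rho_0^{4k-4}.\tag{2.4}
$$
*For each $k\ge2$, there is a triple in $\mathcal P$ for which every nonzero $y\in\operatorname{span}Y_k$ has $\tan\theta_K(y,\xi)\ge k^{-1/2}\rho_0^{2k-2}$.*

*Proof.* The first inequality follows by expanding $y$ in eigenvectors. For the second, take the Rayleigh quotient of $\chi(MK)Mx_1$, where $\chi$ is $C_{k-1}$ transplanted to $[\mu^2,1]$, and use
$$
|\chi(\lambda^2)|=C_{k-1}(2u_0^2-1)=\tfrac12(\rho_0^{2k-2}+\rho_0^{2-2k}).
$$

Now let $t_1,\dots,t_k$ be the extremal points of $\chi$ in $[\mu^2,1]$. Take $K=M=\operatorname{diag}(\lambda,\sqrt{t_1},\dots,\sqrt{t_k})$ and $K^{1/2}Mx_1=[1,k^{-1/2},\dots,k^{-1/2}]^T$. Lagrange interpolation gives $|p(\lambda^2)|\le|\chi(\lambda^2)|\max_i|p(t_i)|$ whenever $\deg p<k$. This proves the last claim. □

Throughout the rest of the paper,
$$
D=\begin{bmatrix}M&0\\0&K\end{bmatrix},\qquad E=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad F=I-D,\qquad U_t=I-tE .
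$$
Then (1.1) reads $Dz=\lambda Ez$. For $0\le t<1$, we have $U_t>0$ and $U_t^{-1}=(I+tE)/(1-t^2)$.

**Lemma 2.3.** *Let $D>0$, $F=VV^T$, and $G_t=V^T(I+tE)V$. For $0<t<1$, the number of $\lambda_j$ below $t$ equals the number of negative eigenvalues of $D-tE$, and also the number of eigenvalues of $G_t$ above $1-t^2$. If $G_tw=(1-t^2)w$ with $w\ne0$, then $z=(I+tE)Vw$ is an eigenvector of $\mathbf H$ for $t$.*

*Proof.* The eigenvalues of $D^{-1/2}(D-tE)D^{-1/2}$ are $1\pm t/\lambda_j$. Moreover, $D-tE=U_t-VV^T$ is congruent to $I-U_t^{-1/2}VV^TU_t^{-1/2}$, and the subtracted matrix has the same nonzero eigenvalues as $G_t/(1-t^2)$. Finally, $V^Tz=(1-t^2)w\neq0$ and $Fz=(1-t^2)Vw=U_tz$. □

## 3. Lower bounds

We first reduce the problem to a statement about subspaces, and show how to insert the eigenvalue $\lambda$ into a pair of matrices. We then give the two examples. The algorithms in this section may know $\delta$, $\lambda$, and $\mu$.

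### 3.1. The principle of the construction

For an order $\omega=(A_1,\dots,A_N)\in\{M,K\}^N$, put
$$
\mathcal S_0=\operatorname{span}\{x_1\},\qquad \mathcal S_j=\mathcal S_{j-1}+A_j\mathcal S_{j-1},\qquad \mathcal S(\omega)=\mathcal S_N .
$$
The following lemma adapts the reduction of Chewi et al. [4] to two noncommuting matrices; see also [6, 12].

**Lemma 3.1.** *Suppose that some triple in $\mathcal P$ satisfies $\operatorname{dist}(\xi,\mathcal S(\omega))\ge s\|\xi\|$ for every order $\omega$ that a given algorithm may use. Then the error of this algorithm is at least $\sqrt\delta\,s$.*

*Proof.* Consider a space with an orthonormal basis $e_\pi$ indexed by the words $\pi$ of length at most $N$ in two letters. Let $B_1$ and $B_2$ prepend the respective letters, and send words of length $N$ to zero. The two matrices
$$
\tfrac{1+\mu}2I+\tfrac{1-\mu}4(B_i+B_i^T),\qquad i=1,2,
$$
which we call $K_1$ and $M_1$, have spectra in $[\mu,1]$. The vector $\pi(K_1,M_1)e_\emptyset$ is a nonzero multiple of $e_\pi$ plus a combination of shorter words. Hence the matrices $\pi(K_1,M_1)$, $|\pi|\le N$, are linearly independent.

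Form $\hat K$ and $\hat M$ by appending $r$ diagonal copies of $K_1$ and $M_1$ to the given $K$ and $M$. Pad $x_1$ and $\xi$ with zeros, and normalize $\|\xi\|=1$. For a Haar-distributed orthogonal matrix $O$, run the algorithm on
$$
(O\hat KO^T,\ O\hat MO^T,\ Ox_1)\in\mathcal P,
$$
and condition on its random seed. Let $q_1,\dots,q_N$ be its query vectors, and let $q_{N+1}=\hat y$. Define
$$
\mathcal T_0=\operatorname{span}\{x_1\},\qquad \mathcal T_j'=\mathcal T_{j-1}+\operatorname{span}\{O^Tq_j\},\qquad \mathcal T_j=\mathcal T_j'+\hat A_j\mathcal T_j' .
$$
If $q_j\in O\mathcal T_{j-1}$, we use in its place in this definition a unit vector orthogonal to $O\mathcal T_{j-1}$, chosen by a fixed rule.

Reveal these spaces, and the restrictions of $O$ to them, one at a time. The data revealed up to $\mathcal T_{j-1}$ determine the first $j-1$ products, and hence the next choices of the algorithm. By induction and the invariance of Haar measure, $O$ is conditionally uniform among the orthogonal extensions of its restriction to $\mathcal T_{j-1}$. So the new direction in $\mathcal T_j'$ is conditionally uniform in $\mathcal T_{j-1}^\perp$.

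We may therefore realize the spaces as $\mathcal T_j'=\mathcal T_{j-1}+\operatorname{span}\{g_j\}$, with independent standard Gaussian vectors $g_j$. It follows that $O^T\hat y$ lies in the space of vectors
$$
t=t_0+\sum_{j\le N+1,\ |\pi|\le N}\gamma_{j,\pi}\,\pi(\hat K,\hat M)g_j,\qquad t_0\in\mathcal S(\omega).
$$

Let $r\to\infty$. Take the Gram matrix of the appended parts of the vectors $\pi(\hat K,\hat M)g_j$ and divide it by $r$. By the law of large numbers and the linear independence above, it converges in probability to a positive definite matrix.

If $\|t-\xi\|\le1$, then the appended part of $t$ has norm at most one. Hence the coefficients $\gamma_{j,\pi}$ tend to zero in probability, uniformly over such $t$. The leading parts of the vectors $\pi(\hat K,\hat M)g_j$ have a distribution independent of $r$. Thus the leading part of $t$ is within $o(1)$ of $t_0$, and $\|t-\xi\|\ge s-o(1)$ in probability.

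Consequently, the mean of the sine of the weighted angle, taken over the seed and $O$, is at least $\sqrt\delta\,s-o(1)$. The error is at least this mean for every $r$. □

We build examples from finite families of vectors $v_j$, each of *type* $M$ or $K$, by setting
$$
M=I-\sum_{\text{type }M}v_jv_j^T,\qquad K=I-\sum_{\text{type }K}v_jv_j^T.\tag{3.1}
$$
Then $F=VV^T$, where the $j$th column of $V$ is $[v_j;0]$ for type $M$ and $[0;v_j]$ for type $K$. The $(i,j)$ entry of $G_t$ is $v_i^Tv_j$ for equal types and $t\,v_i^Tv_j$ for different types.

**Lemma 3.2.** *There is an $\varepsilon>0$, depending only on $\delta,\lambda,\mu$, with the following property. Let a family $v_j^0$, with $v^0_1$ of type $M$ and $v^0_2$ of type $K$, satisfy*
$$
G_0^0\le(1-\delta)I,\qquad G^0_\mu\le(1-\mu^2)I.\tag{3.2}
$$
*Adjoin a new coordinate vector $e_*$. Put $v_j=\varepsilon v_j^0+ae_*$ for $j=1,2$, and $v_j=v_j^0$ otherwise. Then, for some $a>0$, (3.1) gives $(K,M,e_*)\in\mathcal P$. Moreover, $G_\lambda w=(1-\lambda^2)w$ for a unit vector $w$ with $w_1,w_2\ge1/2$, and we may take*
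$$
\xi=\lambda\sum_{\text{type }M}w_jv_j+\sum_{\text{type }K}w_jv_j,\qquad\|\xi\|\le2.\tag{3.3}
$$

*Proof.* The matrix $G_t^0$ is affine in $t$, so (3.2) gives $0\le G^0_\lambda\le\nu I$, where
$$
\nu=1-\lambda^2-(\mu-\lambda)(\delta+\lambda\mu)/\mu<1-\lambda^2 .
$$
With $\Lambda=\operatorname{diag}(\varepsilon,\varepsilon,1,\dots,1)$, we have
$$
G_t=\Lambda G_t^0\Lambda+(a^2J_t\oplus0),\qquad J_t=\begin{bmatrix}1&t\\t&1\end{bmatrix}.
$$
The largest eigenvalue of $G_\lambda$ therefore lies between $a^2(1+\lambda)$ and $\max\{\nu,\ \varepsilon^2+a^2(1+\lambda)\}$. By continuity, it equals $1-\lambda^2$ for some $a^2\in[1-\lambda-\varepsilon^2,\,1-\lambda]$.

If $\varepsilon^2\le\lambda-\delta$, then $G_0\le(1-\delta)I$, and so $\delta I\le K,M\le I$ and $\|V\|\le1$. Also,
$$
G_\mu\le(\varepsilon^2I+a^2J_\mu)\oplus(1-\mu^2)I .
$$
For small $\varepsilon$, the smaller eigenvalue $\varepsilon^2+a^2(1-\mu)$ of the first block is below $1-\mu^2$. Lemma 2.3 now gives $\lambda_n=\lambda$, $\lambda_{n-1}\ge\mu$, and (3.3).

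Finally, $G_\lambda$ is within $O(\varepsilon)$ of a matrix $(1-\lambda)J_\lambda\oplus B$ with $0\le B\le\nu I$. The largest eigenvalue of that matrix is separated from the others by at least $\min\{1-\lambda^2-\nu,\ 2\lambda(1-\lambda)\}$. Hence, with a suitable sign,
$$
w=[1,1,0,\dots,0]^T/\sqrt2+O(\varepsilon).
$$
It follows that $\xi=(1+\lambda)ae_*/\sqrt2+O(\varepsilon)$. Since $Me_*=(1-a^2)e_*+O(\varepsilon)$ and $1-a^2\ge\lambda$, the angle condition in (2.1) holds for small $\varepsilon$. □

Below we write $\hat w=\Lambda w$, so that $\hat w_1,\hat w_2\ge\varepsilon/2$. A maximum principle controls the later entries.

**Lemma 3.3.** *Let $b_{-2},\dots,b_2\ge0$ and $0<r<1$ satisfy $\sum_i b_i<\kappa=\sum_ib_ir^i$. Suppose that $\hat w_1,\hat w_2\ge\varepsilon/2$ and that $\kappa\hat w_j=\sum_ib_i\hat w_{j+i}$ for $3\le j\le L$, where terms with index above $L$ are read as zero. Then*
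$$
\hat w_j\ge\tfrac\varepsilon2(1-r)r^j,\qquad 1\le j\le L .
$$

*Proof.* Put $m_j=\hat w_j-\frac\varepsilon2(r^j-r^{L+1})$. Then $m_j\ge0$ for $j=1,2,L+1,L+2$, and $\kappa m_j\ge\sum_ib_im_{j+i}$ for $3\le j\le L$. A negative minimum $m_j$ would satisfy $\kappa m_j\ge m_j\sum_ib_i$, which is impossible. Thus all $m_j\ge0$, and the claim follows. □

### 3.2. Alternating algorithms

**Theorem 3.4.** *Every alternating algorithm with $N$ products has error at least $c\rho^N$.*

*Proof.* Let $L=N+3$. In a space with orthonormal basis $e_0,\dots,e_{L+1}$, take
$$
v_j^0=\alpha e_j+\tfrac\beta2(e_{j-1}+e_{j+1}),\qquad j=1,\dots,L,\tag{3.4}
$$
of type $M$ for odd $j$ and of type $K$ for even $j$. Then $G_t^0$ is the pentadiagonal Toeplitz matrix with diagonals
$$
\beta^2/4,\quad t\alpha\beta,\quad\alpha^2+\beta^2/2,\quad t\alpha\beta,\quad\beta^2/4.\tag{3.5}
$$
Its entries are nonnegative and its row sums are at most $\alpha^2+\beta^2+2t\alpha\beta$. Hence (2.2) implies (3.2), and Lemma 3.2 applies.

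Rows $3,\dots,L$ of $G_\lambda w=(1-\lambda^2)w$ have the form required in Lemma 3.3, with the coefficients (3.5) for $t=\lambda$. Since $(\rho+\rho^{-1})/2=u>1$,
$$
\sum_ib_i\rho^i=\alpha^2+2\lambda\alpha\beta u+\beta^2u^2=1-\lambda^2>\sum_ib_i .
$$
Only $v_L$ has a component along $e_{L+1}$. Therefore (3.3) and Lemma 3.3 give
$$
e_{L+1}^T\xi\ge\tfrac14\lambda\beta\varepsilon(1-\rho)\rho^{L}.
$$

Let $\mathcal V_j=\operatorname{span}\{e_*,v_1,\dots,v_j\}$ for $j\ge2$. This space is orthogonal to $v_i$ for $i>j+2$, and $v_{j+1}$ and $v_{j+2}$ have different types. So the matrix that has the type of $v_{j+1}$ maps $\mathcal V_j$ into $\mathcal V_{j+1}$.

Since $x_1=e_*\in\mathcal V_2$ and $v_3$ has type $M$, the alternating order gives $\mathcal S(\omega)\subseteq\mathcal V_{N+2}$. This space is orthogonal to $e_{L+1}$. Lemma 3.1 completes the proof. □

### 3.3. Products in arbitrary order

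In (3.4), repeated products with one matrix move along the chain faster than alternating ones. For arbitrary orders we therefore use two separate chains.

**Theorem 3.5.** *Every algorithm with $N$ products, in any adaptively chosen order, has error at least $c\rho_*^N$.*

*Proof.* Let $L=N+3$ and $m=\mu^2/\Delta\in(\mu,1]$. Take the chain vectors
$$
v_j^0=\tfrac12\sqrt{1-\Delta}\,(e_{j-1}+e_{j+1}),\qquad 1\le j\le L,
$$
together with the extra vectors $\sqrt{1-m}\,e_i$, $0\le i\le L+1$. A vector has type $M$ if its index $j$ or $i$ is odd, and type $K$ otherwise.

The pair (3.1) of this family splits over the even and odd coordinates. On the even ones, $K=mI$ and $\Delta I\le M\le I$. On the odd ones, the roles are exchanged. Since $m\Delta=\mu^2$, Lemma 2.3 gives (3.2), and we apply Lemma 3.2.

Let $w_i'$ be the entries of $w$ that belong to the extra vectors, and let $p=\sum_{j\le L}\hat w_jv_j^0$. The rows of $G_\lambda w=(1-\lambda^2)w$ for the extra vectors say that
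$$
(m-\lambda^2)w_i'=\lambda\sqrt{1-m}\;e_i^Tp .\tag{3.6}
$$
Substituting (3.6) into the row of $v_j$, $3\le j\le L$, we obtain
$$
\Big(1+\frac{\lambda^2(1-m)}{m-\lambda^2}\Big)v_j^Tp=(1-\lambda^2)\hat w_j ,
$$
that is,
$$
\tfrac14(1-\Delta)(\hat w_{j-2}+2\hat w_j+\hat w_{j+2})=(1-\lambda^2/m)\hat w_j=(1-\Delta)u_*^2\,\hat w_j .
$$
Lemma 3.3 applies with $r=\rho_*$. By (3.6), all $w_i'$ are nonnegative as well. Thus all terms in (3.3) have nonnegative coordinates, and $e_i^T\xi\ge c\rho_*^N$ for both $i=N+2$ and $i=N+3$.

Consider the span of $e_*$, the $e_i$ with even $i\le2k$, and the $e_i$ with odd $i\le2l+1$. Multiplication by $M$ maps it into the corresponding space for $(k+1,l)$, and multiplication by $K$ maps it into the space for $(k,l+1)$. Hence $\mathcal S(\omega)$ lies in such a space with $k+l=N$.

One of $k,l$ is at most $N/2$, so $\mathcal S(\omega)$ is orthogonal to $e_{N+2}$ or to $e_{N+3}$. Lemma 3.1 completes the proof. □

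## 4. An algorithm that attains the bound

If $\mu^2\ge\delta$, then WHGKL attains $\rho$ by Lemmas 2.1 and 2.2. In the rest of this section, except in Corollary 4.5, we assume $\mu^2<\delta$. Thus $\Delta=\delta$ and $\alpha>0$.

We first solve shifted linear systems for pairs that have no positive eigenvalue below $\mu$. We then reduce the LREP to such systems.

### 4.1. The coupled recurrences

Let $\delta\le\sigma<\mu$, and let $u_\sigma,\rho_\sigma$ be given by (1.2) with $\sigma$ in place of $\lambda$. Define
$$
\tau=\frac{1-\sigma^2}{\beta^2u_\sigma^2-\alpha^2}>1,\qquad h(v)=\tau(\beta^2v^2-\alpha^2),\qquad g(v)=\frac{(\tau-1)\beta^2v^2-(\tau+1)\alpha^2}{2\alpha\beta v}.
$$
Direct calculation gives
$$
h(v)=\alpha^2+2\alpha\beta v\,g(v)+\beta^2v^2,\qquad h(u_\sigma)=1-\sigma^2,\qquad g(u_\sigma)=\sigma,\tag{4.1}
$$
and
$$
\frac{1+g(v)}{h(v)}=\frac1{\tau\alpha\beta}\Big(\frac{\tau+1}{2v}-\frac1{v+\alpha/\beta}\Big).\tag{4.2}
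$$
The assumptions on the matrices will enter through the polygon
$$
\Omega=\{(d,o)\in\mathbb R^2:\ |o|\le d\le1-\delta,\ \ d+\mu|o|\le1-\mu^2\}.
$$
The next lemma is the key to the convergence proof.

**Lemma 4.1.** *If $(d,o)\in\Omega$ and $v\in\mathbb C\setminus[-1,1]$, then $h(v)\ne d+g(v)\,o$.*

*Proof.* We first show that $0\le g(1)\le\mu$. Since $g$ increases on $(0,\infty)$, we have $g(1)<g(u_\sigma)=\sigma<\mu$. Inserting $1-\sigma^2=\alpha^2+2\sigma\alpha\beta u_\sigma+\beta^2u_\sigma^2$ into $\tau$ gives
$$
g(1)=\frac{\sigma u_\sigma(\beta^2-\alpha^2)-\alpha\beta(u_\sigma^2-1)}{\beta^2u_\sigma^2-\alpha^2}.
$$
The numerator is nonnegative, because (2.3), $\sigma\ge\delta$, and (1.3) yield
$$
\alpha\beta(u_\sigma^2-1)\le\beta^2(u_\sigma^2-1)\le\Big(1-\frac\delta\mu\Big)\sigma(1+\mu)=\sigma(\beta-\alpha)^2\le\sigma u_\sigma(\beta^2-\alpha^2).
$$

We may thus combine $d\le1-\delta$ and $d+\mu|o|\le1-\mu^2$ with the weights $1-g(1)/\mu$ and $g(1)/\mu$. By (2.2) and (4.1), this gives
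$$
d+g(1)|o|\le\alpha^2+\beta^2+2\alpha\beta g(1)=h(1).\tag{4.3}
$$

Consider the real cubic polynomial $\Phi(v)=v\,(h(v)-d-g(v)o)$, whose leading coefficient is $\tau\beta^2$. Let $(d,o)$ lie in the interior of $\Omega$. Then (4.3) is strict. Since $h$ is even and $g$ is odd, we obtain $\Phi(-1)<0<\Phi(1)$.

Furthermore, $h(\pm\alpha/\beta)=0$, $g(\pm\alpha/\beta)=\mp1$, and $|o|<d$. Hence $\Phi(-\alpha/\beta)>0>\Phi(\alpha/\beta)$. All three zeros of $\Phi$ therefore lie in $(-1,1)$. By continuity, they lie in $[-1,1]$ for every $(d,o)\in\Omega$. □

Let $D'=\operatorname{diag}(M',K')$ be symmetric, with
$$
\delta I\le D'\le I,\qquad D'-\mu E\ge0 .\tag{4.4}
$$
The two fractions in (4.2) lead to the following method for $(D'-\sigma E)z=b$. It makes $2\ell$ alternating products and defines a linear map $b\mapsto Sb$.

**Algorithm 1.**

Set $[f_0;f_1]=U_\sigma^{-1}b$ and $p_{-1}=p_0=q_{-1}=q_0=0$. For $j=0,\dots,2\ell-1$, compute
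$$
\begin{aligned}
s_j&=f_{j\bmod2}+\big(\tfrac12(\tau+1)p_j-q_j\big)/(\tau\alpha\beta),\\
t_j&=(I-M')s_j\ \text{ if $j$ is even},\qquad t_j=(I-K')s_j\ \text{ if $j$ is odd},\\
p_{j+1}&=2\rho_\sigma t_j-\rho_\sigma^2p_{j-1},\\
q_{j+1}&=2\rho_\sigma\big(t_j-(\alpha/\beta)q_j\big)-\rho_\sigma^2q_{j-1}.
\end{aligned}
$$
Return $Sb=[s_{2\ell-2};s_{2\ell-1}]$.

From now on, fix $\rho_1\in(\rho,1)$ and allow the constants to depend on it.

**Lemma 4.2.** *There is a $\sigma_1\in(\lambda,\mu)$ such that, for all $\sigma\in[\lambda,\sigma_1]$, all $\ell\ge1$, and all $D'$ satisfying (4.4),*
$$
\|S-(D'-\lambda E)^{-1}\|\le C(\rho_1^{2\ell}+\sigma-\lambda),\qquad\|(D'-\lambda E)^{-1}\|\le C .
$$

*Proof.* By continuity, we can choose $\sigma_1$ so that $\rho_\sigma<\rho_1$ on $[\lambda,\sigma_1]$. Continue the recurrences indefinitely, and put
$$
Z(\zeta)=\Big[\sum_{j\text{ even}}s_j\zeta^j;\ \sum_{j\text{ odd}}s_j\zeta^j\Big],\qquad v=\frac{1+\rho_\sigma^2\zeta^2}{2\rho_\sigma\zeta},\qquad R(\zeta)=\frac{I+g(v)E}{h(v)} .
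$$
For $0<|\zeta|<1/\rho_\sigma$, we have $v\notin[-1,1]$. Hence $R$ extends analytically to the disk $|\zeta|<1/\rho_\sigma$, with $R(0)=0$. By (4.1), $R(1)=U_\sigma^{-1}$.

As formal series, the generating functions of $p_j,q_j,t_j$ satisfy $p=t/v$ and $q=t/(v+\alpha/\beta)$. Use (4.2) and separate even and odd powers of $\zeta$. With $F'=I-D'$, this gives
$$
(1-\zeta^2)Z(\zeta)=(I-R(\zeta)F')^{-1}[f_0;\zeta f_1].\tag{4.5}
$$

Let $B=(F')^{1/2}$, which is block diagonal. For a complex unit vector $w$, put $d=w^*B^2w$ and $o=w^*BEBw$. Then $|o|\le d\le1-\delta$.

The second condition in (4.4) says that $B^2\le U_\mu$, or equivalently $BU_\mu^{-1}B\le I$. This gives $d+\mu o\le1-\mu^2$. Changing the sign of the lower half of $w$ gives the same bound for $-o$. Hence $(d,o)\in\Omega$, and
$$
w^*(I-BR(\zeta)B)w=1-\frac{d+g(v)o}{h(v)} .
$$

The right-hand side is a continuous function of $(\sigma,\zeta,d,o)$ on the compact set $[\lambda,\sigma_1]\times\{|\zeta|\le1/\rho_1\}\times\Omega$. It equals one at $\zeta=0$ and has no zeros by Lemma 4.1. Therefore $\|(I-BRB)^{-1}\|\le C$ for $|\zeta|\le1/\rho_1$. A bound of the same form holds for
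$$
(I-RF')^{-1}=I+RB(I-BRB)^{-1}B .
$$

By Cauchy's estimate, the $j$th Taylor coefficient of (4.5) has norm at most $C\rho_1^j\|b\|$. The first $2\ell$ coefficients telescope to $Sb$. The sum of all coefficients is the value at $\zeta=1$, namely $(U_\sigma-F')^{-1}b$. Thus
$$
\|S-(D'-\sigma E)^{-1}\|\le C\rho_1^{2\ell}.
$$
Finally, (4.4) gives $D'-tE\ge(1-t/\mu)\delta I$ for $0\le t<\mu$, and the resolvent identity completes the proof. □

### 4.2. Deflation and restart

The matrix $D$ violates the second condition in (4.4), because $\lambda<\mu$. We must remove this eigenvalue while keeping the bounds $\delta I$ and $I$, since a loss in either would change the factor. Two Wedderburn rank reductions [5] achieve this exactly, using only an approximate eigenvector.

Suppose that $z_0^T(D-\mu E)z_0<0$, and put $p=U_\mu^{-1}(D-\mu E)z_0$. Write $p=p^{(1)}+p^{(2)}$, where the two terms are supported on the upper and lower halves. Define
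$$
W=[W_1,W_2],\qquad W_i=\frac{Fp^{(i)}}{\sqrt{p^{(i)T}Fp^{(i)}}},\qquad D'=D+WW^T,\tag{4.6}
$$
with $W_i=0$ if $Fp^{(i)}=0$.

**Lemma 4.3.** *For a triple in $\mathcal P$, the matrix $D'$ in (4.6) is block diagonal and satisfies (4.4).*

*Proof.* Each $W_i$ is supported on one half, so $D'$ is block diagonal. The matrix $F'=F-WW^T$ satisfies $F'p=0$. The Cauchy-Schwarz inequality in each block gives $0\le F'\le F$, which proves the first condition.

Every vector can be written as $tp+e$ with $e^TU_\mu p=0$, that is, with $e^T(D-\mu E)z_0=0$. Then
$$
(tp+e)^T(D'-\mu E)(tp+e)=t^2p^TU_\mu p+e^T(U_\mu-F')e\ge e^T(D-\mu E)e .
$$
If the last quantity were negative, then $D-\mu E$ would be negative definite on the two-dimensional space $\operatorname{span}\{z_0,e\}$. By Lemma 2.3, this matrix has only one negative eigenvalue. □

A product with $M'$ or $K'$ costs one product with $M$ or $K$. Let $\vartheta(z)=z^TDz/z^TEz$ denote the Thouless functional [1]. The complete algorithm needs $\delta$ and $\mu$, but not $\lambda$.

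**Algorithm 2.**

1. Given the budget $N$, set $\ell=\lceil N^{1/3}\rceil$. Run $\ell^2$ steps of WHGKL to obtain $(\sigma,y)$, and put $z_0=[Ky/\sigma;\,y]$.
2. Form $W$ as in (4.6). Let $S$ be the map of Algorithm 1 for $D',\sigma,\ell$, and compute $SW$.
3. For $i=0,1,\dots$, while the budget permits, put $r_i=Dz_i-\vartheta(z_i)Ez_i$, and let $z_{i+1}$ maximize $z^TEz/z^TDz$ on $\operatorname{span}\{z_i,Sr_i,SW_1,SW_2\}$.
4. Return the lower half of the last $z_i$.

All products can be made in alternating order. Steps 1 and 2, including the computation of $Dz_0$ and $DSW$, cost $O(\ell^2)$ products. Each cycle of Step 3 costs $2\ell+2$ products, since $Dz_{i+1}$ is obtained from $DSr_i$ and stored vectors by linearity. If WHGKL breaks down, its Krylov space contains $\xi$, and we return that vector.

### 4.3. Convergence analysis

**Theorem 4.4.** *Let $\mu^2<\delta$. Algorithm 2 is well defined on $\mathcal P$ for all sufficiently large $N$, and its error $\epsilon_N$ satisfies $\limsup_{N\to\infty}\epsilon_N^{1/N}\le\rho$.*

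*Proof.* Since $y^TKy=1$ and $y^TKMKy=\sigma^2$, we have $\vartheta(z_0)=\sigma$. By (2.4), $0\le\sigma-\lambda\le C\rho_0^{4\ell^2}$. For large $N$, uniformly on $\mathcal P$, we therefore have $\sigma\le\sigma_1<\mu$ and $\sigma-\lambda\le\rho_1^{4\ell}$. Lemmas 4.2 and 4.3 apply. With $A=D-\lambda E$ and $A'=A+WW^T$, they give
$$
\|S-(A')^{-1}\|\le C\rho_1^{2\ell},\qquad \|S\|\le C .\tag{4.7}
$$

Put $\eta(z)=1/\lambda-z^TEz/z^TDz$, and let $z_*$ be an eigenvector of $\mathbf H$ for $\lambda$. The pencil $(E,D)$ has the eigenvalues $\pm1/\lambda_j$, so
$$
(1/\lambda-1/\mu)\sin^2\theta_D(z,z_*)\le\eta(z)\le(2/\lambda)\sin^2\theta_D(z,z_*).\tag{4.8}
$$
The numbers $\eta_i=\eta(z_i)$ do not increase. Hence $\eta_i\le C\rho_1^{4\ell}$ and $0\le\vartheta(z_i)-\lambda\le\eta_i$.

Normalize $z_i$ in the $D$-norm, and scale $z_*$ so that $z_i=z_*+e$ with $e^TDz_*=0$. Then $\|e\|\le C\sqrt{\eta_i}$, and $\|z_*\|_D\ge1/2$ for large $N$. From $Az_i=Ae$, we obtain
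$$
z_*=z_i-(A')^{-1}(Az_i+WW^Te).
$$
The search space in Step 3 contains $\tilde z=z_i-Sr_i-SW(W^Te)$, and
$$
\tilde z-z_*=\big((A')^{-1}-S\big)A'e+(\vartheta(z_i)-\lambda)SEz_i .
$$
By (4.7), this vector has norm at most $C(\rho_1^{2\ell}\sqrt{\eta_i}+\eta_i)\le C\rho_1^{2\ell}\sqrt{\eta_i}$. Now (4.8) yields
$$
\eta_{i+1}\le\eta(\tilde z)\le C\rho_1^{4\ell}\eta_i .
$$

The lower half of $z_*$ has $K$-norm $\|z_*\|_D/\sqrt2$. Hence the error after $i$ cycles is at most $C\sqrt{\eta_i}\le C(C\rho_1^{2\ell})^i$. The number of cycles is
$$
i=\frac{N-O(\ell^2)}{2\ell+2},
$$
so that $i/N\to0$ and $2\ell i/N\to1$. Consequently, $\limsup\epsilon_N^{1/N}\le\rho_1$. The algorithm does not depend on $\rho_1$, and we may let $\rho_1$ decrease to $\rho$. □

Theorems 3.4, 3.5, and 4.4, together with Lemmas 2.1 and 2.2, give the main result.

**Corollary 4.5.** *Let $0<\delta<\lambda<\mu<1$, and let $\mathcal E_N$ be the infimum of the errors on $\mathcal P$ of all randomized alternating algorithms with $N$ products.*

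1. *We have $\mathcal E_N\ge c\rho^N$ and $\lim_{N\to\infty}\mathcal E_N^{1/N}=\rho$, with $\rho$ given by (1.2). A deterministic algorithm that does not know $\lambda$ attains this limit.*
2. *WHGKL attains the factor $\rho$ if and only if $\mu^2\ge\delta$. In that case, its factor is optimal among algorithms using the products in any order.*
3. *For all parameters, every algorithm with $N$ products in any order has error at least $c\,\rho^{N\sqrt{1+\lambda/\mu}}$.*

**Remark 4.6.** The first inequality in (2.4) holds for the Rayleigh quotient $\sigma^2=y^TKMKy/y^TKy$ of any vector $y$. Eigenvalue approximations of this form, which include those of WHGKL, therefore have worst-case expected error at least $c\rho^{2N}$ when $y$ comes from $N$ alternating products. For $\mu^2<\delta$, the proof of Theorem 4.4 shows that $\vartheta(z_i)$ approaches $\lambda$ with a factor of at most $\rho^2$ per product.

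## 5. Numerical example

**Example 5.1.** A factor $r$ corresponds asymptotically to $\ln10/\ln(1/r)$ products per decimal digit. Table 5.1 lists these numbers, rounded, for $\delta=10^{-4}$ and $\lambda=\mu/2$. They are evaluations of the formulas above, not measured iteration counts.

*Table 5.1. Worst-case products per digit of the eigenvector.*

| $\mu$ | WHGKL ($\rho_0$) | optimal alternating ($\rho$) | lower bound, any order ($\rho_*$) |
|---|---|---|---|
| $4\cdot10^{-4}$ | 6647 | 323 | 266 |
| $2\cdot10^{-3}$ | 1329 | 322 | 266 |
| $5\cdot10^{-3}$ | 532 | 307 | 266 |
| $10^{-2}$ | 266 | 266 | 266 |
| $2\cdot10^{-2}$ | 133 | 133 | 133 |

The three columns agree from the threshold $\mu=\sqrt\delta$ onward. Below it, the loss of WHGKL can be arbitrarily large. For $\lambda=2\delta$, $\mu=4\delta$, and $\delta\to0$, we have $\ln(1/\rho_0)\sim\sqrt{12}\,\delta$, whereas (2.3) shows that $\ln(1/\rho)$ has order $\sqrt\delta$.

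By Lemma 2.2, this loss comes from the Krylov space itself. It cannot be repaired by another extraction, or by a restart that stays in that space.

## 6. Conclusions

For the class (2.1), we have found the exact worst-case convergence factor of algorithms that multiply by $M$ and $K$ in turn. The Chebyshev factor of WHGKL cannot be improved when $\mu^2\ge\delta$. Otherwise it can be improved to (1.2), and no further.

For $\mu^2<\delta$, the exact factor for arbitrary orders remains open, although Corollary 4.5 determines its logarithm within a factor $\sqrt{1+\lambda/\mu}$. We have not treated different lower bounds for $K$ and $M$, or the behavior of Algorithm 2 in finite precision.
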